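\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\cf}{\mathsf{c}}
\newcommand{\TT}{\mathcal{T}_r^T(V)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Active learning of tree tensor networks\\ at nearly the minimax rate in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
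In this paper, we show that tree tensor networks can be learned in polynomial time at nearly the best possible statistical rate when the evaluation points can be chosen. The target is an arbitrary bounded function of $d$ independent variables, observed with noise. No incoherence, spectral gap or initial guess is assumed. Let $e$ be the error of best approximation in the format and $\St$ its number of parameters. From $n$ evaluations, we obtain a mean squared error at most $n^{o(1)}(e^2+\St/n)$ whenever the dimension or the rank is $n^{o(1)}$. No algorithm can improve on the term $\St/n$, and the same guarantee from independent samples would solve the problem of learning parities with noise. The construction combines a principal component analysis in which the budget of the $i$-th snapshot is proportional to $1/i$ with a recursive scheme in which one evaluation serves many nodes of the tree.
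\end{abstract}

\noindent\textbf{Keywords:} high-dimensional approximation, tree tensor networks, principal component analysis, active learning, minimax rates

\section{Introduction}

Surrogate models for functions of many variables are built from a limited number of evaluations, which are costly and often noisy. Tree tensor networks are a standard tool for this task \cite{Hackbusch}. Given a binary dimension tree $T$ over $D=\{1,\dots,d\}$, ranks $r$ and a tensor product feature space $V$, the format $\TT$ is described by $\St$ parameters. With ranks at most $r$ and $m$ features per variable, $\St\le d(mr+r^3)$. For a bounded function $u$, empirical risk minimization over bounded networks with $n$ random samples has a mean squared error of order
\begin{equation}\label{eq:goal}
\inf_{v}\|u-v\|^2+\frac{\St}{n},
\end{equation}
up to logarithmic factors, where $v$ ranges over these networks \cite{MichelNouy}. The question is whether an efficient algorithm can do as well.

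With independent random points, this is believed to be impossible, even for rank one. For $d=3$, using substantially fewer than $m^{3/2}$ samples would improve on the known algorithms for refuting random 3-XOR formulas \cite{BarakMoitra}. For $m=2$, the problem contains that of learning parities with noise \cite{BKW}.

With chosen points, efficient algorithms exist, but their guarantees are far from \eqref{eq:goal}. Parities can be learned in the presence of noise \cite{GoldreichLevin}, and tensor trains of exactly low rank can be learned from exact values \cite{Beimel}. The bounds for adaptive tensor completion \cite{KrishnamurthySingh} and cross approximation \cite{OseledetsTyrtyshnikov,Zhang,Qin} depend on incoherence or on the conditioning of selected submatrices. Agnostic learners with polynomial complexity are known in a different model, where copies of a quantum state are available \cite{Bakshi,Caro,CedilloCotler}. The closest work is that of Haberstich, Nouy and Perrin \cite{HNP}, which builds on \cite{Nouy}. Their algorithm performs a principal component analysis (PCA) at each node, from the leaves to the root, and in experiments it needs a number of evaluations close to $\St$. Their error bound concerns exact evaluations and is exponential in the depth of the tree. It also assumes that the empirical principal subspaces are quasi-optimal, which is known under strong hypotheses \cite{MilbradtWahl} and fails for functions with localized features.

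In this work, we prove two bounds that hold for every bounded function, product measure and binary tree. Theorem~\ref{th:A} gives \eqref{eq:goal} up to a factor $d\log^7 n$, which settles the case of fixed dimension. Theorem~\ref{th:B}, our main result, gives \eqref{eq:goal} up to a factor $(r\log n)^{C(\varepsilon)}d^{\varepsilon}$, for every $\varepsilon>0$. Thus, for fixed rank, the number of evaluations is nearly linear in the number of parameters, and the approximation constant is nearly independent of the dimension.

We keep the nested PCA of \cite{Nouy,HNP} and address two difficulties. First, a principal component may be weak and spread out, which calls for a few accurate snapshots, or strong and rare, which calls for many crude ones. We cover both cases by giving the $i$-th snapshot a budget proportional to $1/i$. This allocation is related to Levin's work investment strategy \cite{Goldreich}, and our selection of snapshots uses a determinant argument familiar from online row sampling \cite{CMP}. Second, errors add up over the nodes, so that treating them separately loses a factor $d$. To share evaluations, we integrate $u$ against functions already learned on the other nodes. This reveals a missing direction at one node as long as nothing is missing at the others. We bring about that situation by splitting the nodes into fewer and fewer random groups, as in conflict resolution for multiple-access channels \cite{KomlosGreenberg}.

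The paper is organized as follows. Section~\ref{sec:pca} presents the PCA algorithm. Section~\ref{sec:nodes} applies it node by node. Section~\ref{sec:sharing} shows how to share evaluations, and Section~\ref{sec:lower} gives the lower bound. The proofs are in the appendix.

\section{Principal component analysis from noisy evaluations}\label{sec:pca}

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$, with $d\ge2$, be a product probability measure on $\mathcal X_1\times\dots\times\mathcal X_d$. For $\alpha\subset D$, we denote by $x_\alpha$ the corresponding variables, by $\mu_\alpha$ their law, and we set $H_\alpha=L^2_{\mu_\alpha}$, which we assume separable. We are given feature spaces $V_\nu\subset H_\nu$ of dimension $m_\nu$, with orthonormal bases that can be evaluated pointwise. We write $\VV_\alpha=\bigotimes_{\nu\in\alpha}V_\nu$ and $V=\VV_D$, with $H_\emptyset=\VV_\emptyset=\R$. The orthogonal projection onto $U\subset H_\alpha$ is denoted by $P_U$. An operator on $H_\alpha$ acts on functions of more variables through $x_\alpha$ only.

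Evaluating at $x$ returns a real random variable $Y$, independent of everything else given $x$, such that
\begin{equation}\label{eq:model}
\E(Y\mid x)=u(x),\qquad \E(Y^2\mid x)\le 1 .
\end{equation}
After rescaling, this covers every bounded function observed with noise of bounded variance. It is our only assumption on $u$.

Throughout, $n\ge\max(3,\St)$ is the budget of evaluations, $L=1+\log n$, and $C$ denotes absolute constants. Running times count operations on real numbers, draws from the $\mu_\nu$ and evaluations of features. We measure a random error $\xi\ge0$ by its \emph{excess} over a level $\eta$, defined by $\Ex_\eta(\xi)=\E(\xi-\eta)_+$. For $a_i\ge0$,
\begin{equation}\label{eq:excess}
\E\xi\le\eta+\Ex_\eta(\xi),\qquad
\Ex_{\sum_i a_i\eta_i}\Big(\sum_i a_i\xi_i\Big)\le\sum_i a_i\,\Ex_{\eta_i}(\xi_i).
\end{equation}
Every step of our algorithms uses fresh randomness, and the statements below are applied conditionally on the previous steps.

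\subsection{Estimation of projections}

A \emph{configuration} $\cf$ consists of
\begin{itemize}
\item disjoint nonempty sets $\alpha\subset D$, called \emph{blocks}, whose union is denoted by $F$,
\item a value $y$ of the variables outside $F$,
\item for each block, a \emph{test function} $\psi_\alpha\in\VV_{F\setminus\alpha}$ with $\|\psi_\alpha\|\le1$.
\end{itemize}
The \emph{profile} of the block $\alpha$ is the function
\[
f^{\cf}_\alpha(x_\alpha)=\int u(x_\alpha,x_{F\setminus\alpha},y)\,\psi_\alpha(x_{F\setminus\alpha})\,d\mu_{F\setminus\alpha},
\]
which has norm at most one. For a single block with $\psi_\alpha=1$, it is the partial evaluation $u(\cdot,y)$. The cost of estimating all the profiles does not depend on the number of blocks.

\begin{lemma}\label{lem:mc}
Let $\cf$ be a configuration, let $W_\alpha\subset\VV_\alpha$ be spaces of dimension at most $M$, and let $0<\eta\le1$. With at most $CML/\eta$ evaluations, one can compute $\hat f_\alpha\in W_\alpha$ such that, for every block,
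\[
\Ex_\eta\big(\|\hat f_\alpha-P_{W_\alpha}f^{\cf}_\alpha\|^2\big)\le 4/n .
\]
\end{lemma}

\subsection{Estimation of principal subspaces}

Let $H$ and $H'$ be Hilbert spaces. We identify $H\otimes H'$ with the Hilbert--Schmidt operators from $H'$ to $H$. Let $A$ be a random element of this space with $\|A\|\le1$, which we call a \emph{snapshot}. The usual PCA corresponds to $H'=\R$. For a subspace $U\subset H$ and an integer $\rho\ge1$, let
\[
\Rec(U)=\E\|(I-P_U)A\|^2,\qquad \Rec_\rho=\min_{\dim U\le\rho}\Rec(U).
\]
When $U$ is random, the expectation in $\Rec(U)$ is over an independent copy of $A$ only. Algorithm~\ref{alg:pca} receives finite-rank estimates $\hat A_i$ of snapshots $A_i$. It is designed for the case where the $i$-th squared error is at most $i\lambda$.

\begin{algorithm}[ht]
\caption{PCA from snapshots of decreasing accuracy}\label{alg:pca}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\rho\ge1$, $\lambda\in[1/n,1]$, estimates $\hat A_1,\dots,\hat A_q$ with $q=\lfloor1/\lambda\rfloor$.
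\STATE \textbf{Output:} a subspace $\widehat U\subset H$.
\STATE Replace each $\hat A_i$ by $\hat A_i/\max(1,\|\hat A_i\|)$.
\FOR{$t\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $t\le1$}
\STATE Set $S=tI$ and $J_t=\emptyset$.
\FOR{$i=1,\dots,q$}
\IF{$\|S^{-1/2}\hat A_i\|^2\ge25\,i$}
\STATE Add $i$ to $J_t$ and set $S\leftarrow S+\hat A_i\hat A_i^*/i$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Let $\widehat U$ be the sum of the ranges of the $\hat A_i$, for $i$ in those sets $J_t$ with $\#J_t\le4\rho L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:pca}
Let the pairs $(A_i,\hat A_i)$ be independent, with $A_i$ distributed as $A$. Then $\widehat U$ is the sum of the ranges of at most $8\rho L^2$ of the $\hat A_i$ and, with $c_0=637$,
\[
\Ex_{c_0\rho L\lambda}\big(\Rec(\widehat U)\big)\le C\Big(L\,\Rec_\rho+\sum_{i=1}^q\frac1i\,\Ex_{i\lambda}\big(\|\hat A_i-A_i\|^2\big)+\frac Ln\Big).
\]
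\end{theorem}

If a snapshot of accuracy $\eta$ costs $c/\eta$ evaluations, all $q$ snapshots together cost at most $cL/\lambda$. This is only $L$ times the cost of the first one.

\section{Learning tree tensor networks node by node}\label{sec:nodes}

\subsection{Tree tensor networks}

A binary dimension tree $T$ has root $D$ and leaves $\{1\},\dots,\{d\}$, and each interior node $\alpha$ is the disjoint union of two sons $\alpha_1,\alpha_2$. The $\alpha$-rank of a function is the least number of terms $g(x_\alpha)g'(x_{\alpha^c})$ of which it is the sum. For positive integers $r=(r_\alpha)_{\alpha\in T}$ with $r_D=1$, let
\[
\TT=\{v\in V:\ \rank_\alpha(v)\le r_\alpha,\ \alpha\in T\},\qquad
\St=\sum_{\nu=1}^d m_\nu r_\nu+\sum_{\alpha\text{ interior}}r_\alpha r_{\alpha_1}r_{\alpha_2}.
\]
We denote by $e^\alpha_{r_\alpha}(u)$ the distance from $u$ to the functions of $\alpha$-rank at most $r_\alpha$.

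\subsection{Description of the algorithm}\label{sec:descA}

We visit the nodes from the leaves to the root. At an interior node, we set $V_\alpha=U_{\alpha_1}\otimes U_{\alpha_2}$. For $\alpha\ne D$, the space $U_\alpha\subset V_\alpha$ is given by Algorithm~\ref{alg:pca} with $\rho=r_\alpha$ and $\lambda=\lambda_\alpha$. The snapshots are $A_i=P_{V_\alpha}u(\cdot,y_i)$ with independent $y_i\sim\mu_{\alpha^c}$, and they are estimated by Lemma~\ref{lem:mc} with accuracy $i\lambda_\alpha$. The result $u^\star$ is the estimate of $P_{V_D}u$ with accuracy $\lambda_D$. The $\lambda_\alpha$ are chosen so that each node uses at most $n/(2d)$ evaluations.

\subsection{Error analysis}

The following inequality is standard \cite{Grasedyck,Nouy}.

\begin{lemma}\label{lem:tele}
Consider a binary tree of subsets of $D$, in which each interior node is the disjoint union of its sons. Let $U_\beta\subset V_\beta\subset H_\beta$ be spaces with $V_\beta=U_{\beta_1}\otimes U_{\beta_2}$ at the interior nodes. Let $\overline V$ be the tensor product of the $V_\beta$ over the leaves, and let $W$ be the space $U_\beta$ of the root. Then, for all $f$,
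\[
\|(P_{\overline V}-P_W)f\|^2\le\sum_\beta\|(P_{V_\beta}-P_{U_\beta})f\|^2 .
\]
\end{lemma}

\begin{theorem}\label{th:A}
Under \eqref{eq:model}, the algorithm of Section~\ref{sec:descA} uses at most $n$ evaluations and runs in time polynomial in $n$. It returns $u^\star\in V$ with $\alpha$-ranks at most $8L^2r_\alpha$ for $\alpha\in T$, and
\[
\E\|u-u^\star\|^2\le\|u-P_Vu\|^2+CL\sum_{\alpha\in T\setminus\{D\}}e^\alpha_{r_\alpha}(u)^2+CL^7\,\frac{d\,\St}{n}.
\]
\end{theorem}

\section{Sharing evaluations between nodes}\label{sec:sharing}

To see where the factor $d$ comes from, consider $u(x)=\sin(\sum_\nu a_\nu x_\nu)$ on $\{-1,1\}^d$, which has ranks at most two. A squared error $\eta$ requires a squared error $\eta/d$ on a typical $a_\nu$. Estimating the coefficients one at a time then costs $d^2/\eta$ noisy evaluations, although there are only $d$ of them. The next theorem almost entirely removes this loss, for arbitrary functions.

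\begin{theorem}\label{th:B}
For every integer $p\ge1$, there is a constant $\kappa=\kappa(p)$ with the following property. Let $T$ be any binary dimension tree, with all $r_\alpha\le r$ and all $m_\nu\le m$. Under \eqref{eq:model}, an algorithm using at most $n$ evaluations and time polynomial in $n$ returns $u^\star\in V$ such that
\[
\E\|u-u^\star\|^2\le (rL)^{\kappa}\,d^{5/p}\Big(\inf_{v\in\TT}\|u-v\|^2+\frac{dm}{n}\Big).
\]
The function $u^\star$ is a tree tensor network with ranks at most $(rL)^\kappa$, on a tree of depth $O(\log d)$.
\end{theorem}

For the analysis, we fix $v\in\TT$. The algorithm does not depend on it. We first balance the tree by a classical argument \cite{Brent}.

\begin{lemma}\label{lem:balance}
One can construct from $T$ a binary dimension tree $T'$ of depth $h\le C\log d$ such that $\rank_\gamma(v)\le r^2$ for all $\gamma\in T'$.
\end{lemma}

\subsection{Freezing variables}

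For a space $Z\subset\VV_\alpha$ and $\beta\subset\alpha$, let $Z[\beta]$ be the smallest subspace of $\VV_\beta$ such that $Z\subset Z[\beta]\otimes\VV_{\alpha\setminus\beta}$. If $\beta\subset\gamma\subset\alpha$, each element of $Z[\gamma]$ is a sum of $\dim Z[\beta]$ products of a function of $x_\beta$ and a function of $x_{\gamma\setminus\beta}$. Hence
\begin{equation}\label{eq:diff}
\dim Z[\gamma\setminus\beta]\le\dim Z[\gamma]\,\dim Z[\beta].
\end{equation}
For $\alpha\in T'$, the \emph{width} of $Z$ is the maximum of $\dim Z[\gamma]$ over the nodes $\gamma\subset\alpha$ of $T'$, including $\alpha$. The width of a function is that of its span. The width of a sum of spaces is at most the sum of their widths.

A family of spaces $Z_\alpha\subset\VV_\alpha$, indexed by the blocks of $\cf$, is called \emph{admissible} if
\[
v(\cdot,y)\in\bigotimes_{\alpha}Z_\alpha\qquad\text{and}\qquad\psi_\alpha\in\bigotimes_{\alpha'\ne\alpha}Z_{\alpha'}\ \text{ for every block }\alpha.
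\]
It remains admissible when the spaces are enlarged. These spaces are used only in the analysis. We set
\[
e(\cf)^2=\|(u-v)(\cdot,y)\|^2+d/n .
\]

Given subsets $\beta_\alpha\subset\alpha$, \emph{freezing all but the $\beta_\alpha$} produces a random configuration $\cf'$ as follows. The other variables of $F$ are drawn from $\mu$ and appended to $y$. The new blocks are the nonempty $\beta_\alpha$. The new test function $\psi'_\alpha$ is obtained by inserting the drawn values in $\psi_\alpha$ and normalizing the result, unless it is zero.

\begin{lemma}\label{lem:freeze}
Let $(Z_\alpha)$ be admissible for $\cf$, and let $\cf'$ be as above.
\begin{itemize}
\item[(i)] We have $\sum_\alpha\|(I-P_{Z_\alpha})f^{\cf}_\alpha\|^2\le e(\cf)^2$.
\item[(ii)] For $\beta_\alpha\neq\emptyset$ and every bounded operator $G$ on $H_{\beta_\alpha}$, we have $\|Gf^{\cf}_\alpha\|^2\le\E\|Gf^{\cf'}_{\beta_\alpha}\|^2$.
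\item[(iii)] We have $\E\,e(\cf')^2=e(\cf)^2$. The spaces $Z'_\alpha$ obtained by inserting the drawn values in the elements of $Z_\alpha$ are admissible for $\cf'$. They satisfy $Z'_\alpha\subset Z_\alpha[\beta_\alpha]$, and $\dim Z'_\alpha[\gamma\cap\beta_\alpha]\le\dim Z_\alpha[\gamma]$ for all $\gamma\subset\alpha$.
\end{itemize}
\end{lemma}

By (i), the approximation error is counted once for all the blocks. By (ii), a block loses no information on average when the other blocks freeze some of their variables. The algorithm of Section~\ref{sec:nodes} can therefore run in all blocks simultaneously.

\begin{lemma}\label{lem:sweep}
Let $(Z_\alpha)$ be admissible for $\cf$. In each block, suppose we are given at most $B$ disjoint subsets with spaces $U_{\alpha,l}$ of dimension at most $M$, and a binary tree with these subsets as leaves. Assume that $\dim Z_\alpha[\beta]\le\rho$ at all its nodes $\beta$. Let $c=CB^2M\rho^3L^7$ and $c/n\le\eta\le1$. With at most $c/\eta$ evaluations, one can compute spaces $W_\alpha\subset\overline U_\alpha=\bigotimes_lU_{\alpha,l}$ such that $\dim W_\alpha[\beta]\le8\rho L^2$ at all these nodes and
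\[
\sum_\alpha\Ex_\eta\big(\|(P_{\overline U_\alpha}-P_{W_\alpha})f^{\cf}_\alpha\|^2\big)\le CBL\,e(\cf)^2 .
\]
If no subset is given in a block, then $W_\alpha=\overline U_\alpha=\R$.
\end{lemma}

\subsection{Description of the algorithm}

We set
\[
b=\lceil d^{1/p}\rceil,\qquad\theta=\lceil(2bh)^{1/p}\rceil\ge2,\qquad B=\theta^p\le2^{p+1}bh,\qquad s=\lceil\log_2n\rceil .
\]
A configuration has \emph{level} $k$ if its blocks are nodes of $T'$ with at most $b^k$ elements. It has \emph{width at most $z$} if it has an admissible family of spaces of width at most $z$.

For $k\ge1$, the \emph{parts} of a block $\alpha$ are the maximal nodes of $T'$ that are contained in $\alpha$ and have at most $b^{k-1}$ elements. At each depth, fewer than $b$ nodes contained in $\alpha$ are larger than this, so there are at most $2bh\le B$ parts. We denote them by $\alpha^1,\dots,\alpha^B$, adding empty sets if necessary. For a \emph{group} $g\subset\{1,\dots,B\}$, we write $\alpha^g=\bigcup_{j\in g}\alpha^j$.

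Algorithm~\ref{alg:main} estimates the profiles of a configuration by recursion on the level. It maintains a space $U_{\alpha,j}\subset\VV_{\alpha^j}$ for each part, and enlarges it in $p+1$ phases. Empty parts keep $U_{\alpha,j}=\R$ and are otherwise ignored. The phase labelled $K$ uses a predetermined integer $z_K$, defined in \eqref{eq:zK}, which bounds $z$ plus the current width of $U_{\alpha,j}$.

For a group $g$, one snapshot for each pair $(\alpha,j)$ with $j\in g$ is produced and estimated with accuracy $\tau$ as follows.
\begin{itemize}
\item[(S1)] Freeze all but the $\alpha^g$, which gives $\cf'$. The snapshots are
\[
A_{\alpha,j}=\Big(\prod_{l\in g\setminus\{j\}}P_{U_{\alpha,l}}\Big)f^{\cf'}_{\alpha^g}\ \in\ H_{\alpha^j}\otimes H_{\alpha^g\setminus\alpha^j}.
\]
\item[(S2)] For each $j\in g$, apply Lemma~\ref{lem:sweep} to $\cf'$ and the parts $l\in g\setminus\{j\}$, with the tree induced by $T'$, $\rho=z^2$ and accuracy $\tau/2$. This gives spaces $W_{\alpha,j}$. Complete an orthonormal basis of $W_{\alpha,j}$ with zeros to obtain functions $w_{\alpha,j,a}$, $1\le a\le R=\lfloor8z^2L^2\rfloor$.
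\item[(S3)] For each $a$, form the configuration with the same frozen values as $\cf'$, with the blocks $\alpha^j$ for all $\alpha$ and $j\in g$, and with the test functions $w_{\alpha,j,a}\otimes\psi'_\alpha$. Call Algorithm~\ref{alg:main} on it, with level $k-1$, width bound $z_K$ and accuracy $\tau/(2R)$. From the outputs $\hat f_{\alpha,j,a}$, form
\[
\hat A_{\alpha,j}=\sum_{a=1}^R\hat f_{\alpha,j,a}\otimes w_{\alpha,j,a}.
\]
\end{itemize}
The saving occurs in (S3), where a single recursive call serves all the parts in the group.

\begin{algorithm}[ht]
\caption{Simultaneous estimation of profiles}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} configuration $\cf$ of level $k$, integer width bound $z\ge1$, accuracy $\eta$.
\STATE \textbf{Outputs:} estimates $\hat f_\alpha$ of the profiles.
\STATE If $k=0$, apply Lemma~\ref{lem:mc} with the spaces $V_\nu$ and accuracy $\eta$, and stop.
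\STATE Set $U_{\alpha,j}=\{0\}$ for all nonempty parts.
\FOR{$K=\theta^p,\theta^{p-1},\dots,1$}
\STATE Set $\eta_K=\eta K/(6(p+1)\theta sB)$.
\STATE Draw $s$ independent partitions of $\{1,\dots,B\}$, each by assigning the indices independently and uniformly to $4\theta K$ groups. Let $\mathcal G_K$ be the list of all these groups.
\FOR{$g\in\mathcal G_K$}
\STATE For all $\alpha$ and $j\in g$, run Algorithm~\ref{alg:pca} with $\rho=z_K$ and $\lambda=\eta_K/(c_0z_KL)$. The $i$-th inputs of all these runs come from one execution of (S1)--(S3) with $\tau=i\lambda$.
\ENDFOR
\STATE Add to each $U_{\alpha,j}$ the $s$ spaces obtained for it in this phase.
\ENDFOR
\STATE Apply Lemma~\ref{lem:sweep} to $\cf$ and all the parts, with $\rho=z$ and accuracy $\eta/3$, to obtain spaces $W_\alpha$.
\STATE Apply Lemma~\ref{lem:mc} with the spaces $W_\alpha$ and accuracy $\eta/3$ to obtain the $\hat f_\alpha$.
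\end{algorithmic}
\end{algorithm}

\subsection{Error analysis}

The snapshots of a group $g$ only see components of the profile that are already captured on all the parts in $g$ but one. The next lemma shows that this is enough. Informally, the phase $K$ reduces the number of parts on which a component is not captured from $K$ to $K/\theta$.

\begin{lemma}\label{lem:isolate}
Fix a block $\alpha$ and write $f=f^{\cf}_\alpha$. Let $P_j^K$ be the projection onto $U_{\alpha,j}$ at the start of the phase $K$, and $P_j^{1/\theta}$ the final projection. Let
\[
\Delta^\alpha_{K,g,j}=\Big\|\big(I-P_j^{K/\theta}\big)\prod_{l\in g\setminus\{j\}}P_l^K\,f\Big\|^2 .
\]
There is a random variable $\xi_\alpha\ge0$ with $\E\xi_\alpha\le(p+1)/n$ such that
\[
\Big\|f-\prod_{j=1}^BP_j^{1/\theta}f\Big\|^2\le\xi_\alpha+\sum_K\frac{2\theta}{K}\sum_{g\in\mathcal G_K}\sum_{j\in g}\Delta^\alpha_{K,g,j}.
\]
\end{lemma}

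The weight $1/K$ is essential. The number of groups in the phase $K$ is proportional to $K$, but each of them can be treated $K$ times less accurately.

\begin{proposition}\label{prop:main}
For $0\le k\le p$, there is a constant $\kappa_k$, depending only on $k$ and $p$, with the following property. Let $\cf$ have level $k$ and width at most $z$. Set $Q=(zL)^{\kappa_k}$ and $c=Q\,\theta^{2k}b^{k+3}m$, and let $c/n\le\eta\le1$. Then Algorithm~\ref{alg:main} uses at most $c/\eta$ evaluations, its outputs have width at most $Q$, and
\[
\sum_\alpha\Ex_\eta\big(\|\hat f_\alpha-f_\alpha^{\cf}\|^2\big)\le Q\,\theta^{2k}b^2\,e(\cf)^2 .
\]
\end{proposition}

Theorem~\ref{th:B} follows from the case of the single block $D$.

\begin{remark}
In both algorithms, each evaluation point has law $\mu$, and the points do not depend on the observed values. All evaluations can therefore be made in one parallel batch. The points differ from an independent sample only in that they share coordinates.
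\end{remark}

\section{Optimality of the rate}\label{sec:lower}

The following bound applies to all algorithms, whatever their running time. It uses Assouad's method, as is done for adaptive sensing in \cite{ACD}.

\begin{theorem}\label{th:lower}
Let $d\ge4$, and let $4\le r\le m$ be powers of two. Let $\mu$ be uniform on $[0,1]^d$, and let $V_\nu$ consist of the functions that are constant on $m$ equal intervals. Let $T$ be any binary dimension tree, with $r_\alpha=r$ for $\alpha\ne D$. For every randomized algorithm making $n$ adaptively chosen evaluations, there is $u\in\TT$, with observations $Y\in\{-1,1\}$ satisfying \eqref{eq:model}, such that
\[
\E\|u-u^\star\|^2\ge C^{-1}\,\St/n .
\]
\end{theorem}

Theorems~\ref{th:A} and~\ref{th:B} match this bound up to an arbitrarily small power of $n$.

\begin{corollary}\label{cor}
Let $m_\nu=m$ for all $\nu$ and $r_\alpha=r$ for $\alpha\ne D$. For every $\varepsilon>0$, there are $\varepsilon'>0$ and $C_\varepsilon$ such that, if $\min(d,r)\le n^{\varepsilon'}$, a polynomial-time algorithm with at most $n$ evaluations achieves
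\[
\E\|u-u^\star\|^2\le C_\varepsilon\,n^{\varepsilon}\Big(\inf_{v\in\TT}\|u-v\|^2+\frac{\St}{n}\Big)
\]
for every $u$ and all observations satisfying \eqref{eq:model}.
\end{corollary}

\section{Conclusions}

We have shown that choosing the evaluation points removes the computational barrier to learning tree tensor networks at the minimax rate, up to subpolynomial factors, when the dimension or the rank is moderate. The bounds need no hypothesis on the empirical principal subspaces and have no exponential dependence on the depth.

Several points remain open. When $d$ and $r$ are both powers of $n$, Theorem~\ref{th:A} still applies but loses a factor $d$. The returned networks have larger ranks than the benchmark. The exponent $\kappa(p)$ grows very quickly with $p$, so Algorithm~\ref{alg:main} is not proposed as a practical method. Finally, our bounds contain a term of order $1/n$ even for exact evaluations. They do not account for the much faster convergence observed in \cite{HNP} on smooth functions.

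\begin{thebibliography}{99}
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es and M. A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{Bakshi} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. In \emph{STOC}, 2025.
\bibitem{BarakMoitra} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.
\bibitem{Beimel} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM}, 47, 2000.
\bibitem{BKW} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 50, 2003.
\bibitem{Brent} R. P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM}, 21, 1974.
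\bibitem{Caro} M. C. Caro, N. McHugh and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165, 2026.
\bibitem{CedilloCotler} C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.
\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.
\bibitem{Goldreich} O. Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
\bibitem{GoldreichLevin} O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
\bibitem{Grasedyck} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.
\bibitem{HNP} C. Haberstich, A. Nouy and G. Perrin. Active learning of tree tensor networks using optimal least-squares. arXiv:2104.13436, 2021.
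\bibitem{Hackbusch} W. Hackbusch. \emph{Tensor Spaces and Numerical Tensor Calculus}. Springer, 2012.
\bibitem{KomlosGreenberg} J. Koml\'os and A. G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. \emph{IEEE Trans. Inform. Theory}, 31, 1985.
\bibitem{KrishnamurthySingh} A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In \emph{NIPS}, 2013.
\bibitem{MichelNouy} B. Michel and A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. \emph{Bernoulli}, 28, 2022.
\bibitem{MilbradtWahl} C. Milbradt and M. Wahl. High-probability bounds for the reconstruction error of PCA. \emph{Statist. Probab. Lett.}, 161, 2020.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nouy} A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. \emph{Numer. Math.}, 141, 2019.
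\bibitem{OseledetsTyrtyshnikov} I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.}, 432, 2010.
\bibitem{Qin} Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin and Z. Zhu. Error analysis of tensor-train cross approximation. In \emph{NeurIPS}, 2022.
\bibitem{Zhang} A. Zhang. Cross: efficient low-rank tensor completion. \emph{Ann. Statist.}, 47, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:mc}}

Let $\varphi^\alpha$ be the vector of functions of an orthonormal basis of $W_\alpha$. Draw $x_F\sim\mu_F$ and evaluate at $(x_F,y)$. The mean of the vector $Y\psi_\alpha(x_{F\setminus\alpha})\varphi^\alpha(x_\alpha)$ is the coefficient vector of $P_{W_\alpha}f^{\cf}_\alpha$. By \eqref{eq:model} and the independence of $x_\alpha$ and $x_{F\setminus\alpha}$, its mean squared norm is at most $M$. An average of $\lceil36M/\eta\rceil$ copies is thus within $\sqrt\eta/3$ of the mean with probability at least $3/4$.

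We now use the median trick \cite{NY}. Form $\lceil8L\rceil$ independent averages. By Hoeffding's inequality, more than half of them are within $\sqrt\eta/3$ of the mean, except with probability $e^{-L}\le1/n$. Select an average that is within $2\sqrt\eta/3$ of more than half of the averages, or zero if there is none, and project it onto the unit ball. The squared error is at most $\eta$ outside the exceptional event, and it is always at most $4$. The same evaluations are used for all blocks. \qed

\subsection{Proof of Theorem \ref{th:pca}}

There are at most $2L$ values of $t$, which gives the first claim. The initial normalization does not increase $\|\hat A_i-A_i\|$, because $\|A_i\|\le1$. Let $P$ be the projection onto a space of dimension at most $\rho$ that attains $\Rec_\rho$, and define
\[
\zeta_i=\big(\|\hat A_i-A_i\|^2-i\lambda\big)_+,\qquad
\Xi=\sum_{i=1}^q\frac{\zeta_i+\|(I-P)A_i\|^2}{i}.
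\]
Since $\sum_{i\le q}1/i\le L$, we have $\E\Xi\le L\Rec_\rho+\sum_i\E\zeta_i/i$. It is therefore enough to show that, with probability at least $1-2L/n$,
\begin{equation}\label{eq:pathwise}
\Rec(\widehat U)\le637\,(\rho L\lambda+2\Xi).
\end{equation}
On the complementary event we use $\Rec(\widehat U)\le1$.

\emph{Number of selections.} Fix $t$, let $S_i$ be the value of $S$ after step $i$, and write $S_q=t(I+\Gamma)$. The operator $\Gamma$ is nonnegative and has finite rank. For such operators, $\det(I+G)\ge1+\tr G$, so each selection multiplies $\det(S/t)$ by at least $26>e^3$. On the other hand, Fischer's inequality gives
\[
\log\det(I+\Gamma)\le\rho\log(1+\tr\Gamma)+\tr\big((I-P)\Gamma\big).
\]
Here $\tr\Gamma\le L/t\le Ln$, so $\log(1+\tr\Gamma)\le2L$. Moreover,
\[
\tr\big((I-P)\Gamma\big)\le\frac1t\sum_{i\in J_t}\frac{2\|(I-P)A_i\|^2+2i\lambda+2\zeta_i}{i}\le2\,\#J_t+\frac{2\Xi}{t}.
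\]
It follows that
\begin{equation}\label{eq:count}
\#J_t\le2\rho L+2\Xi/t .
\end{equation}

\emph{Generalization.} For fixed $t$, let $\chi_i$ be the indicator of $\|S_{i-1}^{-1/2}A_i\|^2\ge49i$. Let $p_i$ be its conditional expectation given the first $i-1$ pairs. The conditional expectation of $e^{-\chi_i}$ is at most $e^{-p_i/2}$, so $\E\exp\sum_i(p_i/2-\chi_i)\le1$. By Markov's inequality and a union bound, with probability at least $1-2L/n$,
\begin{equation}\label{eq:mart}
\sum_ip_i\le2\sum_i\chi_i+2L\qquad\text{for every }t.
\end{equation}
Assume \eqref{eq:mart}, and take the smallest $t$ of the algorithm such that $t\ge\Xi/(\rho L)$. If there is none, then $\Xi>1/2$ and \eqref{eq:pathwise} is trivial. Otherwise $t\le\lambda+2\Xi/(\rho L)$, and \eqref{eq:count} gives $\#J_t\le4\rho L$. The set $J_t$ is therefore used in the definition of $\widehat U$.

If $\zeta_i\le3ti$, then $\|S_{i-1}^{-1/2}(\hat A_i-A_i)\|^2\le4i$, and $\chi_i=1$ implies $i\in J_t$. At most $\Xi/(3t)\le\rho L$ indices have $\zeta_i>3ti$. Hence $\sum_i\chi_i\le5\rho L$ and $\sum_ip_i\le12\rho L$.

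The range of $S_{i-1}-tI$ is contained in $\widehat U$, so $S_{i-1}^{-1}\succeq(I-P_{\widehat U})/t$. Let $\xi=\|(I-P_{\widehat U})A\|^2$ for an independent copy $A$. Taking probabilities over this copy only, we get $p_i\ge\mathbb P(\xi\ge49ti)$. Since $\lfloor\xi/(49t)\rfloor\le q$,
\[
\frac{\Rec(\widehat U)}{49t}-1\le\E\Big\lfloor\frac{\xi}{49t}\Big\rfloor=\sum_{i=1}^q\mathbb P(\xi\ge49ti)\le12\rho L .
\]
Thus $\Rec(\widehat U)\le637\rho Lt$, which implies \eqref{eq:pathwise}. \qed

\subsection{Proof of Lemma \ref{lem:tele} and Theorem \ref{th:A}}

Start from $\overline V$ and replace the factor $V_\beta$ by $U_\beta$, one node at a time, from the leaves to the root. This gives a decreasing chain of spaces that ends at $W$. The successive differences of their projections are mutually orthogonal projections, and the one for $\beta$ is dominated by $P_{V_\beta}-P_{U_\beta}$. The lemma follows.

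For the theorem, set $M_\alpha=m_\nu$ at a leaf $\{\nu\}$, and $M_\alpha=64L^4r_{\alpha_1}r_{\alpha_2}$ at an interior node. Then $\dim V_\alpha\le M_\alpha$ and $\sum_\alpha r_\alpha M_\alpha\le64L^4\St$. By Lemma~\ref{lem:mc}, the node $\alpha$ uses at most $CM_\alpha L^2/\lambda_\alpha$ evaluations. We take $\lambda_\alpha=2CdM_\alpha L^2/n$. If one of these numbers exceeds one, we return zero, which satisfies the claimed bound.

At a node $\alpha\ne D$, we have $\Rec(U_\alpha)=\|(P_{V_\alpha}-P_{U_\alpha})u\|^2$ and $\Rec_{r_\alpha}\le e^\alpha_{r_\alpha}(u)^2$. Theorem~\ref{th:pca} and Lemma~\ref{lem:mc} give
\[
\E\|(P_{V_\alpha}-P_{U_\alpha})u\|^2\le c_0r_\alpha L\lambda_\alpha+CL\big(e^\alpha_{r_\alpha}(u)^2+1/n\big).
\]
By orthogonality,
\[
\|u-u^\star\|^2=\|u-P_Vu\|^2+\|(P_V-P_{V_D})u\|^2+\|P_{V_D}u-u^\star\|^2 .
\]
We bound the second term by Lemma~\ref{lem:tele} with $U_D=V_D$. The third has expectation at most $\lambda_D+4/n$. Summing gives the error bound. All computations are linear algebra in dimension at most $n$. \qed

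\subsection{Proof of Lemma \ref{lem:balance}}

The nodes of $T'$ will be nodes of $T$ or differences of two nested nodes of $T$. The rank bound then follows from \eqref{eq:diff}. We split such sets recursively, starting from $D$ and omitting empty sets.

A node $\alpha\in T$ with at least two elements contains a node $\gamma\in T$ with $\#\alpha/3\le\#\gamma\le2\,\#\alpha/3$. We split $\alpha$ into $\gamma$ and $\alpha\setminus\gamma$.

For a difference $\alpha\setminus\beta$, let $\beta=\gamma_0\subset\dots\subset\gamma_l=\alpha$ be the path in $T$. Let $i$ be the first index such that $\gamma_i\setminus\beta$ contains more than half of $\alpha\setminus\beta$. We split $\alpha\setminus\beta$ into $\alpha\setminus\gamma_i$ and $\gamma_i\setminus\beta$, and the latter into $\gamma_{i-1}\setminus\beta$ and $\gamma_i\setminus\gamma_{i-1}$. The last set is a node of $T$, and the two remaining differences have at most half the original size.

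In both cases, at most three splits reduce the size by a factor $2/3$, which bounds the depth. \qed

\subsection{Proof of Lemma \ref{lem:freeze}}

(i) The subspaces $Z_\alpha^\perp\otimes\operatorname{span}(\psi_\alpha)$ of $H_F$ are mutually orthogonal, because $\psi_{\alpha'}$ depends on $x_\alpha$ through $Z_\alpha$ for $\alpha'\ne\alpha$. They are also orthogonal to $v(\cdot,y)$. Since $\|\psi_\alpha\|\le1$, the projection of $u(\cdot,y)$ onto the subspace of $\alpha$ has norm at least $\|(I-P_{Z_\alpha})f^{\cf}_\alpha\|$. We conclude by Bessel's inequality applied to $(u-v)(\cdot,y)$.

(ii) Let $y_1$ denote the values drawn in $\alpha$, and $y_2$ those drawn in the other blocks. The number $\omega(y_2)=\|\psi_\alpha(\cdot,y_2)\|$ satisfies $\E\omega^2\le1$, and
\[
f^{\cf}_\alpha(\cdot,y_1)=\E_{y_2}\big[\omega(y_2)\,f^{\cf'}_{\beta_\alpha}\big].
\]
Apply $G$, use the Cauchy--Schwarz inequality in $y_2$, and integrate over $y_1$.

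(iii) The identity is Fubini's theorem. The other claims follow by inserting the drawn values in the inclusions that define admissibility and $Z_\alpha[\gamma]$. \qed

\subsection{Proof of Lemma \ref{lem:sweep}}

We proceed in at most $2B$ steps. At each step, every block treats its next node $\beta_\alpha$ in a leaves-to-root order, with $\beta_\alpha=\emptyset$ once it has finished. Let $V_{\beta_\alpha}$ be the given space at a leaf, and the tensor product of the spaces found for the two sons otherwise. Its dimension is at most $64M\rho^2L^4$.

To produce a snapshot, we freeze all but the $\beta_\alpha$ and take $A=P_{V_{\beta_\alpha}}f^{\cf'}_{\beta_\alpha}$. We estimate the $i$-th snapshots of all blocks by one application of Lemma~\ref{lem:mc} with accuracy $i\lambda$, where $\lambda=\eta/(2Bc_0\rho L)$. Algorithm~\ref{alg:pca} then gives $U_{\beta_\alpha}\subset V_{\beta_\alpha}$, of dimension at most $8\rho L^2$. The total cost is at most $2B\cdot CM\rho^2L^6/\lambda$, which is of the stated order. The hypothesis on $\eta$ ensures that $\lambda\ge1/n$.

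The spaces $Z_\alpha[\beta_\alpha]$ have dimension at most $\rho$. They do not depend on the drawn values and are admissible for $\cf'$. Using $P_{V_{\beta_\alpha}}Z_\alpha[\beta_\alpha]$ as a comparison space, we obtain from Lemma~\ref{lem:freeze}(i) and (iii) that the sum of the $\Rec_\rho$ over the blocks is at most $e(\cf)^2$. By Lemma~\ref{lem:freeze}(ii),
\[
\|(P_{V_{\beta_\alpha}}-P_{U_{\beta_\alpha}})f^{\cf}_\alpha\|^2\le\Rec(U_{\beta_\alpha}).
\]
There are at most $d$ blocks and $d/n\le e(\cf)^2$. By Theorem~\ref{th:pca}, the excesses of these quantities over $\eta/(2B)$ therefore sum to at most $CL\,e(\cf)^2$. Let $W_\alpha$ be the space found at the root. We conclude by Lemma~\ref{lem:tele} and \eqref{eq:excess}. \qed

\subsection{Proof of Lemma \ref{lem:isolate}}

The projections $P_j^K$ commute. Indeed, they are nested for fixed $j$, and act on different variables for different $j$. On each joint eigenspace, let $E_K$ be the set of indices $j$ for which $P_j^K$ vanishes. Then
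\[
\{1,\dots,B\}\supset E_B\supset E_{B/\theta}\supset\dots\supset E_{1/\theta}.
\]
The squared norms of the components of $f$ define a measure $\pi$ on these chains, of total mass at most one. We have
\[
\Big\|f-\prod_jP_j^{1/\theta}f\Big\|^2=\pi(E_{1/\theta}\ne\emptyset),\qquad
\Delta^\alpha_{K,g,j}=\pi\big(j\in E_{K/\theta},\ E_K\cap g=\{j\}\big).
\]

Let $E$ be a set with $\#E\le K$. Call $j\in E$ \emph{isolated} if $E\cap g=\{j\}$ for some $g\in\mathcal G_K$. Call $E$ \emph{bad} if more than $K/(2\theta)$ of its elements are not isolated. In one random partition, the expected number of elements of $E$ that share their group with another element of $E$ is at most $K/(4\theta)$. By Markov's inequality and the independence of the $s$ partitions, a fixed $E$ is bad with probability at most $2^{-s}\le1/n$. The marginal of $E_K$ under $\pi$ is determined before the partitions of the phase $K$ are drawn. Hence
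\[
\xi_\alpha=\sum_K\pi\big(\#E_K\le K,\ E_K\text{ is bad}\big)
\]
has expectation at most $(p+1)/n$.

Consider a chain with $E_{1/\theta}\ne\emptyset$. Since $\#E_B\le B$ and $\#E_{1/\theta}>1/\theta$, there is a phase $K$ with $\#E_K\le K$ and $\#E_{K/\theta}>K/\theta$. If $E_K$ is not bad, more than $K/(2\theta)$ elements of $E_{K/\theta}$ are isolated in $E_K$. The chain is then counted in more than $K/(2\theta)$ of the terms $\Delta^\alpha_{K,g,j}$. Integrating against $\pi$ proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:main}}

We use induction on $k$. For $k=0$, the blocks are singletons and the family $(V_\nu)$ is admissible. The claim follows from Lemma~\ref{lem:mc} and Lemma~\ref{lem:freeze}(i).

Let $k\ge1$, and let $(Z_\alpha)$ be an admissible family of width at most $z$. We write $\lesssim$ for inequalities that hold up to a factor $(zL)^{\kappa}$, with $\kappa$ depending only on $k$ and $p$. Since $L\ge2$ and $d\le n$, we have $B\lesssim b$ and $s,R\lesssim1$.

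We bound the number of evaluations by adding up the cost bounds of all the steps, and the sum will be at most $c/\eta\le n$. Each individual cost bound is then at most $n$. This is exactly the lower bound on the accuracy required by Lemma~\ref{lem:sweep} and by the induction hypothesis. It also implies $\lambda\ge1/n$ in Algorithm~\ref{alg:pca}. All the accuracies used are at most one.

\emph{Widths.} Define
\begin{equation}\label{eq:zK}
z_B=z,\qquad z_{K/\theta}=z_K+\big\lceil s\cdot8z_KL^2\cdot R\cdot(z_KL)^{\kappa_{k-1}}\big\rceil .
\end{equation}
There are $p+1$ phases, so all $z_K\lesssim1$. We claim that $U_{\alpha,j}$ has width at most $z_K-z$ at the start of the phase $K$. This is true initially. If it holds for $K$, the spaces
\[
\widetilde Z_{\alpha,j}=Z_\alpha[\alpha^j]+U_{\alpha,j}
\]
have width at most $z_K$. They are admissible for the configurations in (S3), because $w_{\alpha,j,a}$ belongs to $\bigotimes_{l\in g\setminus\{j\}}U_{\alpha,l}$, and $\psi'_\alpha$ and $v$ are covered by Lemma~\ref{lem:freeze}(iii). The induction hypothesis therefore applies, and the $\hat f_{\alpha,j,a}$ have width at most $(z_KL)^{\kappa_{k-1}}$. Each of the $s$ spaces added to $U_{\alpha,j}$ lies in the span of at most $8z_KL^2R$ such functions. This proves the claim for $K/\theta$. The final outputs have width at most $\max(8zL^2,z_{1/\theta})\lesssim1$.

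\emph{One snapshot.} The nodes of the tree used in (S2) have the form $(\gamma\setminus\alpha^j)\cap\alpha^g$, where $\gamma\subset\alpha$ is a node of $T'$ that contains $\alpha^j$ or is disjoint from it. By \eqref{eq:diff} and Lemma~\ref{lem:freeze}(iii), Lemma~\ref{lem:sweep} applies with the family $(Z'_\alpha)$ and $\rho=z^2$. Its at most $B$ applications cost $\lesssim b^3/\tau$ evaluations, and their excesses sum to $\lesssim b^2e(\cf')^2$.

Let $f_{\alpha,j,a}$ be the profiles in (S3). They satisfy $P_{W_{\alpha,j}}f^{\cf'}_{\alpha^g}=\sum_af_{\alpha,j,a}\otimes w_{\alpha,j,a}$. By orthogonality,
\[
\|\hat A_{\alpha,j}-A_{\alpha,j}\|^2\le\big\|A_{\alpha,j}-P_{W_{\alpha,j}}f^{\cf'}_{\alpha^g}\big\|^2+\sum_{a=1}^R\|\hat f_{\alpha,j,a}-f_{\alpha,j,a}\|^2 .
\]
The first term is the error controlled by Lemma~\ref{lem:sweep}. We apply the induction hypothesis to the others, use \eqref{eq:excess}, and average over $\cf'$. Thus (S1)--(S3) cost $\lesssim\theta^{2k-2}b^{k+2}m/\tau$ evaluations, and
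\begin{equation}\label{eq:snap}
\sum_\alpha\sum_{j\in g}\Ex_\tau\big(\|\hat A_{\alpha,j}-A_{\alpha,j}\|^2\big)\lesssim\theta^{2k-2}b^2\,e(\cf)^2 .
\end{equation}

\emph{One group.} For fixed $\alpha$ and $j\in g$, consider the projections
\[
\Pi_j=\big(I-P_{\widetilde Z_{\alpha,j}}\big)\prod_{l\in g\setminus\{j\}}P_{U_{\alpha,l}}.
\]
They are mutually orthogonal, since $U_{\alpha,j}\subset\widetilde Z_{\alpha,j}$. They vanish on $Z'_\alpha$, since $Z_\alpha[\alpha^j]\subset\widetilde Z_{\alpha,j}$. By Lemma~\ref{lem:freeze}(i),
\[
\sum_\alpha\sum_{j\in g}\big\|(I-P_{\widetilde Z_{\alpha,j}})A_{\alpha,j}\big\|^2\le\sum_\alpha\big\|(I-P_{Z'_\alpha})f^{\cf'}_{\alpha^g}\big\|^2\le e(\cf')^2 .
\]
The spaces $\widetilde Z_{\alpha,j}$ do not depend on the drawn values and have dimension at most $z_K=\rho$. Taking expectations, the sum of the $\Rec_\rho$ over the pairs $(\alpha,j)$ is at most $e(\cf)^2$.

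Let $\widehat U$ be the space found for $(\alpha,j)$ with the group $g$. It is contained in $U_{\alpha,j}$ at the end of the phase, so Lemma~\ref{lem:freeze}(ii) gives $\Delta^\alpha_{K,g,j}\le\Rec(\widehat U)$. There are at most $d$ nonempty parts. Theorem~\ref{th:pca} and \eqref{eq:snap} yield
\begin{equation}\label{eq:group}
\sum_\alpha\sum_{j\in g}\Ex_{\eta_K}\big(\Delta^\alpha_{K,g,j}\big)\lesssim\theta^{2k-2}b^2\,e(\cf)^2 ,
\end{equation}
at a cost $\lesssim\theta^{2k-2}b^{k+2}m/\eta_K$.

\emph{All phases.} The phase $K$ has $4\theta Ks$ groups, and $1/\eta_K\lesssim\theta b/(\eta K)$. Its cost is therefore $\lesssim\theta^{2k}b^{k+3}m/\eta$. It involves $sB$ pairs $(g,j)$, and
\[
\sum_K\frac{2\theta}{K}\,sB\,\eta_K=\frac\eta3 .
\]
Let $\overline U_\alpha$ be the tensor product of the final spaces $U_{\alpha,j}$. Lemma~\ref{lem:isolate}, \eqref{eq:excess} and \eqref{eq:group} give
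\[
\sum_\alpha\Ex_{\eta/3}\big(\|(I-P_{\overline U_\alpha})f^{\cf}_\alpha\|^2\big)\lesssim\frac dn+\sum_K\frac{2\theta}{K}\cdot4\theta Ks\cdot\theta^{2k-2}b^2e(\cf)^2\lesssim\theta^{2k}b^2\,e(\cf)^2 .
\]
Finally,
\[
\|\hat f_\alpha-f^{\cf}_\alpha\|^2=\|(I-P_{\overline U_\alpha})f^{\cf}_\alpha\|^2+\|(P_{\overline U_\alpha}-P_{W_\alpha})f^{\cf}_\alpha\|^2+\|P_{W_\alpha}f^{\cf}_\alpha-\hat f_\alpha\|^2 .
\]
By Lemmas~\ref{lem:sweep} and~\ref{lem:mc}, the last two steps of the algorithm cost $\lesssim b^2/\eta$. The excesses of the last two terms over $\eta/3$ sum to $\lesssim b\,e(\cf)^2$. Choosing $\kappa_k$ large enough completes the induction. \qed

\subsection{Proof of Theorem \ref{th:B} and Corollary \ref{cor}}

Take the configuration with the single block $D$ and $\psi_D=1$, whose profile is $u$. It has level $p$. The space spanned by $v$ is admissible, and has width at most $z=r^2$ by Lemma~\ref{lem:balance}. We apply Proposition~\ref{prop:main} with $\eta=c/n$, and return zero if $\eta>1$. Since $\theta^{2p}=B^2\lesssim b^2$ and $b\le2d^{1/p}$,
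\[
\E\|u-u^\star\|^2\lesssim\frac{b^{p+5}m}{n}+b^4\Big(\|u-v\|^2+\frac dn\Big)\lesssim d^{5/p}\Big(\|u-v\|^2+\frac{dm}{n}\Big).
\]
The algorithm does not depend on $v$, so we may take the infimum.

It remains to bound the running time. All spaces are stored as tree networks on trees induced by $T'$, with ranks at most $(rL)^\kappa$. These ranks are at most $n$ when $\eta\le1$. Each test function is a product of at most $p$ such networks in disjoint variables, and freezing preserves this form. Values, norms, inner products and orthonormal bases are computed in polynomial time by contraction along the tree. Algorithm~\ref{alg:pca} needs only these inner products and the solution of linear systems. Every call is accounted for in the cost bound, which is at most $n$, and treats at most $d$ blocks. The total time is thus polynomial in $n$. This proves the theorem.

For the corollary, recall that $d\le dm\le\St\le n$. Choose $p\ge10/\varepsilon$ and $\varepsilon'=\varepsilon/(4\max(1,\kappa(p)))$. If $r\le n^{\varepsilon'}$, apply Theorem~\ref{th:B}. If $d\le n^{\varepsilon'}$, apply Theorem~\ref{th:A}, noting that $\|u-P_Vu\|$ and all the $e^\alpha_{r_\alpha}(u)$ are at most $\inf_{v\in\TT}\|u-v\|$. \qed

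\subsection{Proof of Theorem \ref{th:lower}}

We first choose $d'=\lfloor d/4\rfloor$ disjoint triples of variables. Take a minimal node of $T$ that contains at least three remaining variables. It contains at most four. Select three of them, remove all of them, and repeat. If a node $\gamma$ splits a triple, that triple was selected at an ancestor of $\gamma$, after which no variable of $\gamma$ remains. Each node therefore splits at most one triple.

Divide the cube of each triple into a regular grid of size $m\times(r/2)\times1$ or $(r/2)\times(r/2)\times(r/2)$, whichever has more boxes. Group the boxes into $N=\max(mr/4,r^3/16)$ pairs, and note that $d'N\ge\St/C$. Let $\phi_{ij}$ equal $1$ and $-1$ on the two boxes of the $j$-th pair of the $i$-th triple, and zero elsewhere. The functions $\sqrt N\phi_{ij}$ are orthonormal. For signs $\sigma=(\sigma_{ij})$, define
\[
u_\sigma=\frac12\sin\Big(a\sum_{i=1}^{d'}\sum_{j=1}^N\sigma_{ij}\phi_{ij}\Big),\qquad a^2=\frac14\min\Big(\frac Nn,\frac1{d'}\Big).
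\]
A function that is constant on the boxes of a triple has rank at most $r/2$ across every split of that triple. The complex exponential of the argument of the sine is a product of such functions, so it has rank at most $r/2$ at every node. Taking the imaginary part shows that $u_\sigma\in\TT$.

The sums $\sum_j\sigma_{ij}\phi_{ij}$ are independent symmetric signs under $\mu$. Hence the inner product of $u_\sigma$ with $\sqrt N\phi_{ij}$ equals $\sigma_{ij}\omega$, where
\[
\omega=\frac{\sin a\,(\cos a)^{d'-1}}{2\sqrt N}\ge\frac{a}{4\sqrt N}.
\]
Estimate $\sigma_{ij}$ by the sign of the inner product of $u^\star$ with $\phi_{ij}$. By Bessel's inequality, $\|u_\sigma-u^\star\|^2$ is at least $\omega^2$ times the number of wrong signs.

Let $Y\in\{-1,1\}$ have mean $u_\sigma(x)$. Flipping $\sigma_{ij}$ changes $u_\sigma$ only on the support of $\phi_{ij}$, and by at most $a$. Since $|u_\sigma|\le1/2$, one evaluation in this support contributes at most $4a^2/3$ to the Kullback--Leibler divergence. For each $i$, the supports are disjoint and receive at most $n$ evaluations in total. By the chain rule, the divergence between the two laws of the observations, averaged over $\sigma$, $i$ and $j$, is at most $4a^2n/(3N)\le1/3$. By Pinsker's and Jensen's inequalities, the average total variation distance is less than $1/2$.

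For uniform $\sigma$, the expected number of wrong signs is therefore at least $d'N/4$. Thus some $\sigma$ satisfies
\[
\E\|u_\sigma-u^\star\|^2\ge\frac{d'N\omega^2}{4}\ge\frac1{256}\min\Big(\frac{d'N}{n},1\Big)\ge\frac{\St}{Cn},
\]
where we used $n\ge\St$. \qed

\end{document}
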